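# A SHORT PROOF OF THE ENTROPY BOUND FOR LEAST SQUARES REGRESSION

Claude

*Autonomous unpublished manuscript*

Van de Geer's theorem on the rate of convergence of least squares estimators is proved, with its exponential bound and for arbitrary classes of regression functions, from a single greedy tree. The tree is grown outward from the true function and serves all radii and all resolutions at once. The class is not peeled into shells, and no sequence of covering sets is chosen.

*AMS subject classifications.* 62G08, 62G20, 60E15.

*Key words and phrases.* Cover tree, least squares, local entropy, peeling, rates of convergence.

## 1. Introduction

Let

$$y_k=g_0(x_k)+\varepsilon_k,\qquad k=1,\ldots,n,$$

where the design points $x_k$ are fixed and $g_0$ belongs to a given class $\mathscr G$, which may depend on $n$. The errors are independent and centered, and for constants $\beta>0$ and $\Gamma<\infty$ not depending on $n$,

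$$\mathbb E\exp(\beta^2\varepsilon_k^2)\le\Gamma,\qquad k=1,\ldots,n.\tag{1}$$

A least squares estimator $\hat g_n$ minimizes $\sum_k(y_k-g(x_k))^2$ over $\mathscr G$. Its error is measured by $\|g\|_n^2=n^{-1}\sum_k g(x_k)^2$. Write $\mathscr H_n(u;\sigma)$ for the $u$-entropy of $\{g\in\mathscr G:\|g-g_0\|_n\le\sigma\}$. Theorem 4.1 of van de Geer (1990) says that if $\delta_n\to0$, $\sqrt n\,\delta_n\ge1$ and

$$\alpha_L:=\sup_{n\ge n_0}\frac{\int_0^1\sqrt{\mathscr H_n(uL\delta_n;L\delta_n)}\,du}{\sqrt n\,L\delta_n}\to0\qquad\text{as }L\to\infty,\tag{2}$$

then there are positive constants $L_0$ and $C_0$ with

$$\mathbb P(\|\hat g_n-g_0\|_n>L\delta_n)\le\exp(-C_0L^2n\delta_n^2),\qquad n\ge n_0,\ L\ge L_0.\tag{3}$$

We give a simpler, self-contained proof of this theorem. Section 2 constructs a tree, Section 3 turns it into a probability inequality, and Section 4 deduces (3). Related work is discussed in Section 5.

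The starting point is the usual one. Since $\hat g_n$ fits the data at least as well as $g_0$,

$$\|\hat g_n-g_0\|_n^2\le\frac2n\sum_{k=1}^n\varepsilon_k(\hat g_n-g_0)(x_k).\tag{4}$$

So one has to bound a process divided by the squared distance to $g_0$. The original proof does this in two stages, as do its later versions [see van der Vaart and Wellner (1996), van de Geer (2000) and Sen (2026)]. The first stage is a tail form of the inequality of Dudley (1967) on a fixed ball, proved by *chaining* through covering sets of increasing resolution [for short treatments, see Dirksen (2015) and Vershynin (2018)]. The second is *peeling*: the class is cut into shells around $g_0$, the first stage is applied to each shell, and the probabilities are summed. For star-shaped classes, one can replace peeling by rescaling [Wainwright (2019), Chapter 13]. That shortcut does not yield the full theorem.

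EXAMPLE. Take distinct design points, standard normal errors and $g_0=0$. Let $\mathscr G$ consist of $0$ and the $n$ functions $(\log n)1_{\{x_k\}}$, and let $\delta_n=n^{-1/2}$. The entropy in (2) is zero for $L<\log n$, and at most $\log(n+1)\le L+1$ otherwise. Hence (2) holds, and the theorem gives the rate $n^{-1/2}$. Over the star-shaped hull of $\mathscr G$, however, least squares fits the largest error and converges only at rate $(\log n/n)^{1/2}$.

Our idea is to *sort* the class by distance to $g_0$. In a well-separated set sorted in this way, the predecessors of a point all lie in the ball around $g_0$ through that point. The logarithm of its rank $i$ is therefore bounded by the local entropy at its own radius. Thus the one series $\sum i^{-2}$ takes care of all radii. Inserting the points into a tree in the same order gives paths to $g_0$ that only move inward, and summing along such a path produces the local entropy integral directly.

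This sum is what remains of chaining. The shells, the covering sets for each shell and resolution, the deviation levels assigned to them and the series of tail probabilities all disappear. The exponential bound comes from one application of Markov's inequality.

## 2. Local entropy: Definition and a tree

Let $(\Lambda,d)$ be a separable metric space with a distinguished point $\lambda_0$, and write $|t|=d(t,\lambda_0)$.

DEFINITION. The *local entropy* $\mathscr H(u;\sigma)$ is the logarithm of the least number of closed balls of radius $u$ that cover $\{t\in\Lambda:|t|\le\sigma\}$.

The following construction is a variant of the cover tree of Beygelzimer, Kakade and Langford (2006). What matters for us is the order of insertion.

LEMMA 2.1. *Let $F\subset\Lambda$ be finite, with $\lambda_0\in F$. Each $t\in F\setminus\{\lambda_0\}$ can be given a parent $t'\in F$ so that, with $\rho(t)=d(t,t')$ and $\rho(\lambda_0)=\infty$, the following hold.*

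(i) *For $t\ne\lambda_0$, we have $|t'|\le|t|$, $\ 0<\rho(t)\le|t|$ and $\rho(t')\ge2\rho(t)$.*

(ii) *For each $u>0$, distinct points of $F_u=\{t\in F:\rho(t)\ge u\}$ are more than $u/2$ apart.*

PROOF. Go through $F$ in order of nondecreasing $|t|$, starting with $\lambda_0$. Call an earlier point $s$ *eligible* for $t$ if $d(t,s)\le\rho(s)/2$, and let $t'$ be a nearest eligible point. Since $\lambda_0$ is always eligible, $t'$ exists and (i) holds.

Suppose that $s,t\in F_u$, that $s$ is earlier than $t$, and that $d(t,s)\le u/2$. Then $s$ is eligible for $t$, so $\rho(t)\le u/2$, a contradiction. □

Because $\rho$ increases at each step, passing repeatedly to the parent leads from any point of $F$ to $\lambda_0$.

## 3. Increments along the tree

We first recall the standard fact that sums of independent subgaussian variables are subgaussian. Throughout, $K=3\sqrt\Gamma/\beta$.

LEMMA 3.1. *If* (1) *holds and $\sum_k a_k^2=1$, then $S=K^{-1}\sum_k a_k\varepsilon_k$ satisfies $\mathbb Ee^{S^2}\le2$.*

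PROOF. Let $b\in\mathbb R$. Use $e^y\le1+y+\frac12y^2e^{|y|}$ with $y=b\varepsilon_k$, together with $2|b\varepsilon_k|\le b^2/\beta^2+\beta^2\varepsilon_k^2$ and $\beta^2\varepsilon_k^2/2\le e^{\beta^2\varepsilon_k^2/2}$. As $\mathbb E\varepsilon_k=0$ and $\Gamma\ge1$, this gives

$$\mathbb Ee^{b\varepsilon_k}\le1+\frac{\Gamma b^2}{\beta^2}e^{b^2/(2\beta^2)}\le e^{K^2b^2/6}.$$

By independence, $\mathbb Ee^{bS}\le e^{b^2/6}$. With $N$ an independent standard normal variable, $\mathbb Ee^{S^2}=\mathbb Ee^{\sqrt2NS}\le\mathbb Ee^{N^2/3}=\sqrt3$. □

Now let $Z$ be a process on $\Lambda$ with continuous paths, such that $Z(\lambda_0)=0$ and

$$\mathbb E\exp\left[\frac{(Z(s)-Z(t))^2}{d^2(s,t)}\right]\le2,\qquad s\ne t.\tag{5}$$

THEOREM 3.2. *Let $a,r>0$, and suppose that $\int_0^\sigma\sqrt{\mathscr H(u;\sigma)}\,du\le a\sigma^2$ for all $\sigma\ge r$. Then for all $x>0$,*

$$\mathbb P\left(\sup_{|t|\ge r}\frac{|Z(t)|}{|t|^2}>12a+\frac{4x}r\right)\le4e^{-x^2}.$$

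PROOF. By separability and continuity, the supremum is an increasing limit of maxima over finite sets. So we may restrict $t$ to a finite set $F\ni\lambda_0$, equipped with the tree of Lemma 2.1. Put $D(s)=|Z(s)-Z(s')|/\rho(s)$ for $s\ne\lambda_0$, and $D(\lambda_0)=0$.

For $u>0$, list $F_u$ as $s_1=\lambda_0,s_2,\ldots$ in order of nondecreasing $|s|$, and set

$$\xi(u)=\max_i\left[D(s_i)-\sqrt{2\log i}\,\right]\ge0.$$

This is a step function of $u$. At a maximizing index, $\xi(u)^2\le D(s_i)^2-2\log i$. Hence, by (5),

$$\mathbb Ee^{\xi(u)^2}\le\sum_i i^{-2}\,\mathbb Ee^{D(s_i)^2}\le4.\tag{6}$$

If $|s_i|\le\sigma$, then $s_1,\ldots,s_i$ all lie within $\sigma$ of $\lambda_0$, and by (ii) no ball of radius $u/4$ contains two of them. So $\log i\le\mathscr H(u/4;\sigma)$. It follows that

$$D(s)\le\sqrt{2\mathscr H(u/4;\sigma)}+\xi(u)\qquad\text{whenever }|s|\le\sigma\text{ and }0<u\le\rho(s).$$

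Let $|t|\le\sigma$. For each $s\ne\lambda_0$ on the path from $t$ to $\lambda_0$, integrate this inequality over $u\in(\rho(s)/2,\rho(s)]$. The left side becomes $|Z(s)-Z(s')|/2$. By (i), these intervals are disjoint and lie in $(0,|t|]$. Summing along the path, we get

$$|Z(t)|\le2\int_0^{|t|}\left[\sqrt{2\mathscr H(u/4;\sigma)}+\xi(u)\right]du.\tag{7}$$

Take $\sigma=|t|\ge r$. The entropy term contributes at most $8\sqrt2\,a|t|^2\le12a|t|^2$. Since $|t|\ge\max(u,r)$ on the range of integration,

$$\frac{|Z(t)|}{|t|^2}\le12a+\frac{4\bar\xi}r,\qquad\text{where }\ \bar\xi=\int_0^\infty\xi(u)\,\frac{r\,du}{2\max(u,r)^2}.$$

The variable $\bar\xi$ does not depend on $t$, and it is the average of $\xi$ under a probability density. Jensen's inequality and (6) give $\mathbb Ee^{\bar\xi^2}\le4$. By Markov's inequality, $\mathbb P(\bar\xi>x)\le4e^{-x^2}$. □

## 4. The rate of convergence of the least squares estimator

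We can now prove van de Geer's theorem, with explicit constants.

THEOREM 4.1. *Let the errors be independent and centered and satisfy* (1). *Suppose that $\sqrt n\,\delta_n\ge1$ and that* (2) *holds. Choose $L_0\ge32K$ so that $\alpha_L\le1/(50K)$ for all $L\ge L_0$, and put $C_0=1/(512K^2)$. Then for all $n\ge n_0$ and $L\ge L_0$,*

$$\mathbb P(\|\hat g_n-g_0\|_n>L\delta_n)\le\exp(-C_0L^2n\delta_n^2).$$

*In particular, $\|\hat g_n-g_0\|_n=\mathscr O_p(\delta_n)$.*

PROOF. Identify functions that agree at the design points. Then $\Lambda=\mathscr G$, with the metric given by $\|\cdot\|_n$, is a subset of $\mathbb R^n$ and hence separable. Take $\lambda_0=g_0$ and

$$Z(g)=\frac1{K\sqrt n}\sum_{k=1}^n\varepsilon_k(g-g_0)(x_k).$$

This process is continuous, and it satisfies (5) by Lemma 3.1. Let $r=L\delta_n$. For every $\sigma\ge r$,

$$\int_0^\sigma\sqrt{\mathscr H_n(u;\sigma)}\,du\le\alpha_{\sigma/\delta_n}\sqrt n\,\sigma^2\le a\sigma^2,\qquad a=\frac{\sqrt n}{50K}.$$

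Put $x=\sqrt n\,r/(16K)$. If $\|\hat g_n-g_0\|_n\ge r$, then (4) gives

$$\frac{Z(\hat g_n)}{\|\hat g_n-g_0\|_n^2}\ge\frac{\sqrt n}{2K}>12a+\frac{4x}r.$$

By Theorem 3.2, this has probability at most $4e^{-x^2}$. Finally, $x\ge2$, so $4e^{-x^2}\le e^{-x^2/2}=\exp(-C_0L^2n\delta_n^2)$. □

REMARK. The condition $\delta_n\to0$ was not needed, and $\hat g_n$ may be any element of $\mathscr G$ satisfying (4). If $\hat g_n$ is not measurable, the bound holds in outer probability.

## 5. Concluding remarks

Inequality (7) also replaces the other maximal inequalities in van de Geer (1990). Only the density used to average $\xi$ changes. For fixed $\sigma$, the uniform density on $(0,\sigma)$ gives

$$\sup_{|t|\le\sigma}|Z(t)|\le12\int_0^\sigma\sqrt{\mathscr H(u;\sigma)}\,du+2\sigma x$$

with probability at least $1-4e^{-x^2}$. If $\mathscr H(u;\sigma)\le Au^{-2\zeta}$ with $0<\zeta<1$, the density $\zeta\sigma^{-\zeta}u^{\zeta-1}$ on $(0,\sigma)$ gives, with the same probability,

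$$\sup_{0<|t|\le\sigma}\frac{|Z(t)|}{|t|^{1-\zeta}}\le\frac{12\sqrt A}{1-\zeta}+\frac{2\sigma^\zeta x}{\zeta}.$$

These are the counterparts of her Theorem 3.3 and Lemma 3.5, while our Theorem 3.2 corresponds to her Lemma 3.4. Her results on least absolute deviations and penalized least squares rest on these two lemmas, each of which is proved there by a separate peeling argument.

One should not expect a special feature of least squares to remove the remaining sum over scales, because the rate theorem contains a maximal inequality of Dudley's type. Indeed, let $T$ be any finite set of functions that vanish at $x_1$ and have norm at most $\sigma$. Let $f$ have norm $\sigma$ and vanish at the other design points. Take $g_0=0$, $\varepsilon_1=0$ and $\mathscr G=\{0\}\cup(f+T)$. If $\max_{h\in T}n^{-1}\sum_k\varepsilon_kh(x_k)>\sigma^2$, then some $f+h$ fits better than $0$, and so $\|\hat g_n\|_n\ge\sigma$. A tail bound for the estimator is thus a tail bound for this maximum.

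Several ingredients of our proof are known. Trees whose scales grow geometrically toward the root are common in nearest neighbor search [Beygelzimer, Kakade and Langford (2006); Giliberti, Har-Peled, Sauer and Vakilian (2026)]. Inequality (6) is a form of the usual maximal inequality for a subgaussian sequence [Vershynin (2018), Section 2.5]. Subtracting the entropy term from each maximum and combining the excesses by convexity appears in van de Geer and Lederer (2013). What we have not found elsewhere is the ordering of both the tree and the ranks by distance from $g_0$, which makes the bound local without further argument.

The closest relatives of (7) are the pathwise inequalities that go back to Garsia, Rodemich and Rumsey (1970); see Xu (2026) for a survey and a recent version. They are stated in terms of a majorizing measure. To use them under (2), one must still assemble such a measure from covers of the different balls at the different resolutions. Peeling has also been avoided in other settings. Chatterjee (2014) treats convex classes with Gaussian errors. Liang, Rakhlin and Sridharan (2015) use an offset process, whose chaining bound involves the entropy of the whole class. Liu (2025) bounds the expected risk by a rate-distortion integral, taking Dudley's inequality as an input. The proof given here assumes nothing about the shape or the global entropy of $\mathscr G$, and it uses no outside maximal or concentration inequality.
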